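# The price of the missing correction term in the Metropolis-adjusted Preconditioned Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan, Wibisono and Wilson analysed MAPLA, the constrained sampler obtained from ManifoldMALA by deleting the correction term $\nabla\cdot G^{-1}$, and asked what this term does to the mixing time. We show that, in the worst case over self-concordant $\nu$-symmetric metrics, it is worth a factor $d$ in the relaxation time, up to logarithms. For log-concave targets whose curvature and gradient bounds relative to $G$ are at most $d$, ManifoldMALA has relaxation time $\widetilde O(\nu d^2)$. For large $d$ and $20\le\nu\le e^{cd}$, we construct a barrier for which uniform sampling, at every fixed step size, has relaxation time $\widetilde\Omega(\nu d^2)$ with the correction and $\widetilde\Omega(\nu d^3)$ without it.

We also sharpen all three of their mixing theorems for MAPLA. We match the new bounds up to logarithms in explicit parameter ranges, and for linear potentials we do so for Hessian metrics. The gradient bound cannot be removed from the relaxation time, and its exponent is $4/3$. For the standard exponential distribution with the log-barrier metric, optimally tuned lazy MAPLA needs $\log^{7/3+o(1)}(1/\delta)$ steps to reach error $\delta$ from the worst 2-warm start.

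## 1 Introduction

Constrained Bayesian models, volume computation and private optimisation all require samples from a distribution $\Pi$ with density $\pi\propto e^{-f}$ on a convex set $K\subset\mathbb R^d$. A common approach equips $K$ with a metric $G$, such as the Hessian of a barrier. One then proposes Gaussian steps of covariance $2hG(x)^{-1}$ and applies a Metropolis–Hastings filter. Three choices of drift give three algorithms:

$$\text{DikinWalk: } 0,\qquad \text{MAPLA: } -G^{-1}\nabla f,\qquad \text{ManifoldMALA: } \nabla\cdot G^{-1}-G^{-1}\nabla f .$$

Srinivasan, Wibisono and Wilson [1] prove three mixing theorems for MAPLA. Two assume that $G$ is $\nu$-symmetric, that $\mu G\preceq\nabla^2f\preceq\lambda G$, and that the local norm of $\nabla f$ is at most $\beta$. The third concerns linear $f$. They leave open the effect of the correction term and the necessity of the gradient bound. Their analysis also suggests that stronger forms of self-concordance improve the dependence on $d$, but it contains no lower bounds.

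The first two theorems bound the time to reach error $\delta$ from an $M$-warm start by a multiple of $\log(M/\delta)$, at a step size independent of $M$ and $\delta$. Up to constants, the best such multiple is the relaxation time (Section 4.1). The relaxation time therefore measures how far these theorems can be improved.

**The correction term.** Theorem 4.1 shows that, for $\lambda,\beta\le d$, ManifoldMALA has relaxation time $O(\nu d^2\log^2(2d))$ under self-concordance and symmetry alone. It needs no bound on second derivatives of $G$. For large $d$ and $20\le\nu\le e^{cd}$, one explicit barrier on a cylinder shows that this is nearly optimal, and that MAPLA and DikinWalk need $\widetilde\Omega(\nu d^3)$.

**The limits of MAPLA.** Table 1 lists the inverse step sizes $Q$ that we prove sufficient. In the first three rows the relaxation time is $O(1+\kappa Q)$, where $\kappa=\min\{\nu,1/\mu\}$. No fixed step size does better in the worst case, up to logarithms, when
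$$\mu\le1,\quad \lambda\ge2\mu,\quad \nu\ge Cd,\quad \beta\ge C\sqrt d,\quad \log(\nu\beta)\le c\sqrt d.$$
In the last row the mixing time is $O(\nu QL)$. This is nearly optimal for $M=2$ and small $\delta$, when $\nu\ge2d$ and $\log(\nu L)\le c\sqrt d$.

| Setting | Bound in [1] | This work |
|---|---|---|
| self-concordant | $d^3+d\lambda+\beta^2$ | $Q_{\rm SC}=d^3+d\min\{\lambda,\beta^2\}+d\beta+\beta^{4/3}$ |
| self-concordant$_{++}$ | $d\beta+d\lambda+\beta^2$ | $Q_{++}=d+d\min\{\lambda,\beta^2\}+\min\{d\beta,\beta^2\}+\beta^{4/3}$ |
| Hessian and self-concordant$_{++}$ | $d\beta+d\lambda+\beta^2$ | $Q_{\rm H}=d+d\min\{\lambda,\beta^2\}+\sqrt d\,\beta+\beta^{4/3}$ |
| the same, with $f$ linear | $d^2L^2$ | $d+\sqrt d\,L+L^{4/3}$ |

*Table 1. Inverse step sizes. The middle column assumes $\beta\ge1$. Here $L$ is $\log(M/\delta)$, up to an additive $\log(\nu d)$.*

**Organisation.** Section 2 reviews related work and Section 3 defines the algorithms. Section 4 states the results, Section 5 proves them, and Section 6 lists open questions. Standard facts, labelled (A1)–(A5), are collected in the Addendum.

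## 2 Background and related work

DikinWalk is due to Kannan and Narayanan [2]. For general barriers, Narayanan and Rakhlin [3] obtain a relaxation time cubic in $d$. The same power appears in [1] and for the adjusted mirror Langevin algorithm [4]. Kook and Vempala [5] obtain a linear dependence under self-concordance$_{++}$, which builds on the strong self-concordance of [6]. Their bound needs no control of $\nabla f$.

Recent work [7, 8, 9] improves the bounds for weighted metrics on polytopes. The closest to ours is that of Chen and Kook [8], who use only first derivatives of $G$. They prove warm-start bounds for DikinWalk with linear potentials, assuming strong self-concordance and an $O(\sqrt d)$ bound on a "mixed trace". That quantity is the local norm of $\nabla\cdot G^{-1}$. Their spectral gap bound needs further second-order conditions.

ManifoldMALA and its uncorrected simplification go back to Girolami and Calderhead [10]; see [11] for the form of the drift. Chok and Petzinna [12] study the corrected chain on polytopes and ask for a quantitative comparison with DikinWalk when $f=0$. We know of no earlier spectral gap bound for ManifoldMALA under self-concordance alone.

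Lower bounds for Euclidean MALA [13, 14, 15] combine a slow coordinate, which penalises small steps, with a region of near-certain rejection, which penalises large ones. We follow this scheme, and the term $d\lambda$ is the analogue of the obstruction in [14]. The remaining obstructions are caused by the variation of the metric.

## 3 The algorithms

**Notation.** Write $|u|_x^2=u^\top G(x)u$ and $|u|_{x,*}^2=u^\top G(x)^{-1}u$. Let $b=\nabla\cdot G^{-1}$ be the correction term. The letters $c$ and $C$ denote small and large positive constants that may change between occurrences, and $\lesssim$ hides such a constant.

Given a drift $m$ and a step size $h>0$, the proposal from $x$ is
$$z=x+hm(x)+w,\qquad w=\sqrt{2h}\,G(x)^{-1/2}\gamma,\qquad\gamma\sim N(0,I).$$
Its law is $P_x$ and its density is $p_x$. It is accepted with probability $\min\{1,R\}$, where
$$R=R(x,z)=\frac{\pi(z)p_z(x)}{\pi(x)p_x(z)},$$
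and $R=0$ if $z\notin\operatorname{int}K$. Let $T_x$ be the resulting kernel. Its accepted part $T_x^\circ$ has density $\min\{p_x(z),\pi(z)p_z(x)/\pi(x)\}$ and total mass $\operatorname{acc}(x)$.

Set
$$J=\tfrac12\log\det\big(G(z)G(x)^{-1}\big)-\tfrac1{4h}w^\top(G(z)-G(x))w.$$
Expanding the two Gaussian densities gives
$$\log R=f(x)-f(z)+J-\tfrac12\langle w,G(z)(m(x)+m(z))\rangle-\tfrac h4|m(x)+m(z)|_z^2.\tag{1}$$

For MAPLA, define
$$v=G(x)^{-1}\nabla f(x),\qquad q=(G(z)-G(x))v-(\nabla f(z)-\nabla f(x)),$$
and let $D=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. Then (1) rearranges to
$$\log R=D+J+\tfrac12\langle w,q\rangle-\tfrac h4|q|_{z,*}^2.\tag{2}$$

The algorithms are affine invariant. To *normalise at $x$* means to choose coordinates in which $G(x)=I$. We then write $A=G(z)-I$.

## 4 Mixing time guarantees and their limits

### 4.1 Preliminaries

Throughout, $K$ is closed and convex with nonempty interior. On that interior, $G$ is positive definite, $f$ is convex, and both are $C^2$.

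**Classes of metrics.** The metric is *self-concordant* if, for all $x$ and $u$,
$$\|G(x)^{-1/2}\,\mathrm DG(x)[u]\,G(x)^{-1/2}\|_{\rm op}\le2|u|_x.$$
This is the form used in the proofs of [1]. It is *$\nu$-symmetric* if, for all $x$,
$$\{z:|z-x|_x\le1\}\subseteq K\cap(2x-K)\subseteq\{z:|z-x|_x\le\sqrt\nu\}.$$
It is *self-concordant$_{++}$* if the following three conditions hold.

- *Strong self-concordance:* the derivative bound above holds in Frobenius norm.
- *Lower trace self-concordance:* $\operatorname{tr}(G(x)^{-1}\mathrm D^2G(x)[u,u])\ge-\alpha|u|_x^2$.
- *Average self-concordance:* if $h\le r_\varepsilon^2/(2d)$ and $z\sim N(x,2hG(x)^{-1})$, then with probability at least $1-\varepsilon$ we have $z\in\operatorname{int}K$ and $|z-x|_z^2-|z-x|_x^2\le4h\varepsilon$.

In upper bounds that assume self-concordance$_{++}$, constants may depend on $\alpha$ and on the radii $(r_\varepsilon)$. Our self-concordant$_{++}$ examples have $\alpha\le1$ and universal radii.

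**Classes of instances.** The class $\mathsf{SC}(d,\nu,\mu,\lambda,\beta)$ consists of the triples $(K,G,f)$ for which $G$ is self-concordant and $\nu$-symmetric, and
$$\mu G\preceq\nabla^2f\preceq\lambda G,\qquad|\nabla f(x)|_{x,*}\le\beta .$$
The subclass $\mathsf{SC}_{++}$ requires self-concordance$_{++}$. Its subclass $\mathsf H_{++}$ also requires $G$ to be a Hessian.

**Relaxation and mixing times.** Let
$$\Gamma_u(x)=\int(u(z)-u(x))^2\,T_x(dz),\qquad\mathcal E(u)=\tfrac12\mathbb E_\Pi\Gamma_u,\qquad t_{\rm rel}=\sup_u\frac{\operatorname{Var}_\Pi u}{\mathcal E(u)}.$$
Bounded continuous $u$ suffice in the supremum. Let $\tau(\delta,M)$ be the total variation mixing time of the lazy chain $\bar T=(I+T)/2$, maximised over initial laws $\Pi_0\le M\Pi$.

Contraction in $L^2$ gives $\tau(\delta,M)\lesssim t_{\rm rel}\log(M/\delta)$. Conversely, suppose $|u|\le1$, $\mathbb E_\Pi u=0$ and $\mathcal E(u)\le\rho\,\mathbb E_\Pi u^2$ with $\rho\le1$. Then
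$$\tau(\delta,2)\ge\frac1\rho\log\frac{\mathbb E_\Pi u^2}{2\delta}.\tag{3}$$
Indeed, start from $(1+u)\Pi$. After $k$ steps, twice the total variation distance is at least $\langle u,\bar T^ku\rangle$. By Jensen's inequality for the spectral measure, this is at least $(1-\rho/2)^k\mathbb E_\Pi u^2$. Hence any bound $\tau(\delta,M)\le t\log(M/\delta)$ that holds for all $M$ and $\delta$ forces $t\gtrsim t_{\rm rel}$.

### 4.2 Main results

**The effect of the correction term.**

**Theorem 4.1.**

*(a) For every instance in $\mathsf{SC}$ with $\lambda,\beta\le d$, ManifoldMALA with $h=c/(d^2\log(2d))$ satisfies*
$$t_{\rm rel}\le C\nu d^2\log^2(2d).$$

*(b) Let $d\ge C$ and $20\le\nu\le e^{cd}$. There is a cylinder in $\mathbb R^d$ with a self-concordant barrier whose Hessian is $\nu$-symmetric such that, for the uniform distribution and every $h>0$,*
$$t_{\rm rel}(\text{MAPLA})=t_{\rm rel}(\text{DikinWalk})\ge\frac{c\,\nu d^3}{\log^2(\nu d)},\qquad t_{\rm rel}(\text{ManifoldMALA})\ge\frac{c\,\nu d^2}{\log(\nu d)}.$$

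**The relaxation time of MAPLA.**

**Theorem 4.2.** *Let $(\mathsf C,Q)$ be one of $(\mathsf{SC},Q_{\rm SC})$, $(\mathsf{SC}_{++},Q_{++})$ and $(\mathsf H_{++},Q_{\rm H})$, with $Q$ as in Table 1. Let $\kappa=\min\{\nu,1/\mu\}$.*

*(a) For every instance in $\mathsf C$ and every $h\le c/Q$, MAPLA satisfies $t_{\rm rel}\le C(1+\kappa/h)$.*

*(b) Suppose $0\le\mu\le1$, $\lambda\ge2\mu$, $\nu\ge Cd$, $\beta\ge C\sqrt d$ and $\log(\nu\beta)\le c\sqrt d$. Then there is an instance in $\mathsf C$ on which, for every $h>0$, MAPLA satisfies*
$$t_{\rm rel}\ge\frac{c\,\kappa Q}{\log^4(\nu\beta)}.$$

**Linear potentials.**

**Theorem 4.3.** *Consider MAPLA with a linear potential and $\delta<1/2$.*

*(a) Let $G$ be self-concordant$_{++}$ and $\nu$-symmetric, with $|b(x)|_x\le\omega$ everywhere for some $\omega\ge\sqrt d$. Put $L=\log(M\nu d/\delta)$. With $h=c/(\omega^2+\omega L+L^{4/3})$,*
$$\tau(\delta,M)\le C\nu(\omega^2+\omega L+L^{4/3})\log(M/\delta).$$
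*One may always take $\omega=2d$, and $\omega=2\sqrt d$ if $G$ is a Hessian.*

*(b) Let $L=\log(1/\delta)\ge C$, $\nu\ge2d$ and $\log(\nu L)\le c\sqrt d$. There is an exponential distribution on a polyhedron with at most $\nu$ inequalities such that, with the log-barrier metric and every $h>0$,*
$$\tau(\delta,2)\ge\frac{c\,\nu\,(d+\sqrt d\,L+L^{4/3})\,L}{\log^{3/2}(\nu L)}.$$

*(c) For $K=[0,\infty)$, $f(s)=s$, $G(s)=s^{-2}$ and $L=\log(1/\delta)\ge C$,*
$$\frac{c\,L^{7/3}}{(\log L)^{1/3}}\le\inf_{h>0}\tau(\delta,2)\le CL^{7/3}.$$

#### 4.2.1 A discussion of the results

Under self-concordance, $J$ fluctuates by only $O(\sqrt h\,d)$, but its mean can be as negative as $-c\sqrt{hd^3}$. This causes the cubic rate. The correction completes $J$ to a Gaussian divergence, which has mean zero however quickly $\mathrm DG$ varies.

At $h\approx d^{-2}$, this cancellation guarantees an acceptance probability of only $d^{-1/2}$. The second idea is that points of low acceptance must leave by moves that are rare in reverse, or by moving to points that do. This gives a Hardy-type inequality, under which such points cost only a lower-order additive term.

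For $\mu\le1$, Theorem 4.2(a) also improves the factor $\min\{\nu,\mu^{-2}\}$ in [1, Theorems 4.1 and 4.2] to $\kappa$. The bound of [5] for DikinWalk does not involve $\beta$, and for linear potentials it is $O(\nu d\log(M/\delta))$. So using the gradient can make the sampler polynomially slower, even with the log-barrier metric.

All our lower bounds concern a step size that is fixed during the run. The relaxation time bounds do not exclude faster mixing when $M$ and $\delta$ are both constant.

## 5 Proofs

### 5.1 A pathway to the upper and lower bounds

**Upper bounds.** Let $\operatorname{ov}(x,x')=1-d_{\rm TV}(T_x,T_{x'})$. The triangle inequality in $L^2(T_x\wedge T_{x'})$ gives
$$|u(x)-u(x')|\le\frac{\sqrt{\Gamma_u(x)}+\sqrt{\Gamma_u(x')}}{\sqrt{\operatorname{ov}(x,x')}}.\tag{4}$$
The first lemma converts such pointwise inequalities into variance bounds. Expectations of functions on $K$ are under $\Pi$ unless stated otherwise.

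**Lemma 5.1.** *Let $G$ be self-concordant and $\nu$-symmetric, let $\Delta\le1/2$, and put $\psi=\Delta/(8\sqrt\nu)$. Suppose $u$ and $a\ge0$ are bounded and measurable, and that*
$$|u(x)-u(x')|\le a(x)+a(x')\quad\text{whenever }|x'-x|_x\le\Delta.$$

*(i) If $u$ has median zero, then $\psi\,\mathbb Eu^2\le4\,\mathbb E[a|u|+a^2]$.*

*(ii) If $a$ is continuous and $\nabla^2f\succeq\mu G$ with $\mu>0$, then $\operatorname{Var}u\lesssim(1+\mu^{-1}\Delta^{-2})\,\mathbb Ea^2$.*

**Lemma 5.2.** *In the setting of Theorem 4.1(a), put $\ell=\log(2d)$, $h=c/(d^2\ell)$ and $\Delta^2=ch/\ell$. There is a measurable set $B$ with the following properties.*

*(i) If $|x'-x|_x\le2\Delta$, then $\operatorname{ov}(x,x')\gtrsim d^{-1/2}$. If also $x\notin B$, then $\operatorname{ov}(x,x')\gtrsim1$.*

*(ii) For all bounded $u$, $\ \mathbb E[u^2\mathbf 1_B]\lesssim d^{-1}\mathbb Eu^2+d\,\mathcal E(u)$.*

**Lemma 5.3.** *Let $G$ be self-concordant, let $\nabla^2f\preceq\lambda G$, and put $S=\{x:|\nabla f(x)|_{x,*}\le\beta\}$. Assume that $S=\operatorname{int}K$ or $\lambda=0$. Assume also one of the following.*

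*(i) $h\le c/Q_{\rm SC}$.*

*(ii) $G$ is self-concordant$_{++}$, $|b(x)|_x\le\omega$ everywhere for some $\omega\ge\sqrt d$, and*
$$h\le c\big/\big(d+d\min\{\lambda,\beta^2\}+\min\{\omega\beta,\beta^2\}+\beta^{4/3}\big).$$

*Then MAPLA satisfies $\operatorname{ov}(x,x')\ge1/2$ for all $x,x'\in S$ with $|x'-x|_x\le c\sqrt h$.*

**Lemma 5.4.** *Let $G$ be self-concordant and $\nu$-symmetric, with $|b(x)|_x\le\omega$ everywhere. If $f(x)=\langle\sigma,x\rangle$, then*
$$\Pi\{x:|\sigma|_{x,*}>\beta\}\le e^{\omega+1-\beta/2}.$$

**Lower bounds.** The product of instances uses the product domain, the block-diagonal metric and the sum of the potentials. The curvature bounds are preserved, while $\nu$ and $\beta^2$ add. Self-concordance and its strong and lower trace forms are preserved. By a union bound, a bounded number of average self-concordant factors gives an average self-concordant product.

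On $(-1,1)$, put $\phi(s)=-\log(1-s^2)$ and $g=\phi''$. Then $g\ge2$ and $|\phi'|\le\sqrt g$. On the cube $(-1,1)^n$, put $\phi_n(x)=\sum_i\phi(x_i)$ and $G_0=\nabla^2\phi_n$.

**Lemma 5.5.** *The following hold for MAPLA and for ManifoldMALA.*

*(i) For a function $u$ of one factor of a product, $\mathcal E(u)$ is at most its Dirichlet form for the chain run on that factor alone.*

*(ii) For every interior point $x$, $\ t_{\rm rel}\ge1/\operatorname{acc}(x)$.*

*(iii) Consider the **slow interval** $[-1,1]$ with metric $kg$ and potential $\mu k\phi$, where $k\ge1$ is an integer and $\mu k\le1$. The function $u(s)=s$ has mean zero, variance at least $1/5$, and $\mathcal E(u)\lesssim h/k$.*

The slow interval is $2k$-symmetric and has gradient bound $1$. The remaining lemmas give points where acceptance is unlikely. In them, $\mu\in[0,1]$ and $\Lambda\ge1$.

**Lemma 5.6.** *Let $\Lambda\le cn$. On the ball in $\mathbb R^n$ where $\rho(x):=\sqrt{n^{-2}+|x|^2}<1$, let*
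$$\Phi=-\log(1-\rho)-\rho,\qquad G=\nabla^2\Phi.$$
*Then $\Phi$ is a self-concordant barrier with parameter $1$, and $G$ is $9$-symmetric. Moreover, $\operatorname{acc}(0)\le e^{-\Lambda}$ in each of the following cases.*

*(i) MAPLA, with $f=\mu\Phi$ and $h\ge C\Lambda^2/n^3$.*

*(ii) ManifoldMALA, with $f=0$ and $h\ge C\Lambda/n^2$.*

**Lemma 5.7.** *Let $K$ be $[0,2]$ or $[0,\infty)$, with log-barrier $\varphi$, metric $\varphi''$ and potential $\theta s+\mu\varphi(s)$. Suppose $\theta\ge C\Lambda$ and $h\ge C\Lambda^{1/3}\theta^{-4/3}$. Then MAPLA has $\operatorname{acc}\le e^{-\Lambda}$ throughout $[\frac14,\frac12]$ or throughout $[\frac1{256},\frac1{128}]$.*

**Lemma 5.8.** *Let $f=f_0+\langle\vartheta,\cdot\rangle$, and suppose $\Pi_0\propto e^{-f_0}$ is a probability measure on $K$. Then MAPLA for $f$ satisfies*
$$\mathbb E_{\Pi_0}\operatorname{acc}\le\mathbb E_{\Pi_0}\exp\big(-h\langle\vartheta,G^{-1}\nabla f_0\rangle\big).$$

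**Lemma 5.9.** *Fix a constant $C_0$, on which $c$ and $C$ may depend. Let $n\ge C$, $4\log n\le\Lambda\le c\sqrt n$ and $hn\le C_0\Lambda$. Consider MAPLA on $[-1,1]^n$.*

*(i) With metric $G_0$ and potential $\sqrt{1+\theta^2|x|^2}+\mu\phi_n$, we have $\operatorname{acc}(0)\le e^{-\Lambda}$ if $hn\theta^2\ge C\Lambda^2$.*

*(ii) There is a $10n$-symmetric, self-concordant$_{++}$ metric $G$, depending only on $n$, with $3G_0\preceq G\preceq5G_0$ and the following property. For the potential $\theta x_1+5\mu\phi_n$, we have $\operatorname{acc}(0)\le e^{-\Lambda}$ if*
$$\theta\ge\Lambda,\qquad h\theta\le1,\qquad h^3\theta^4\le C_0\Lambda,\qquad h\min\{n\theta,\theta^2\}\ge C\Lambda^4.$$

### 5.2 Complete proofs of Theorems 4.1, 4.2 and 4.3

**Proof of Theorem 4.1.** *(a)* Let $u$ be bounded with median zero, and write $\|u\|^2=\mathbb Eu^2$. If $|x'-x|_x\le\Delta$, then $|x'-x|_{x'}\le2\Delta$. By Lemma 5.2(i), the overlap is therefore bounded below by a constant unless both points lie in $B$. So (4) lets us apply Lemma 5.1(i) with
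$$a=C\sqrt{\Gamma_u}\,(1+d^{1/4}\mathbf 1_B).$$
Cauchy–Schwarz and Lemma 5.2(ii) give
$$\psi\|u\|^2\lesssim\mathcal E(u)^{1/2}\big(\|u\|^2+\sqrt d\,\mathbb E[u^2\mathbf 1_B]\big)^{1/2}+\sqrt d\,\mathcal E(u)\lesssim\mathcal E(u)^{1/2}\|u\|+d^{3/4}\mathcal E(u).$$
Since $1/\psi\ge d$, it follows that $\|u\|^2\lesssim\psi^{-2}\mathcal E(u)\lesssim\nu d^2\ell^2\,\mathcal E(u)$.

*(b)* Take the product of the ball of Lemma 5.6, with $n=d-1$, and the slow interval with $k=\lfloor\nu/4\rfloor$ and $\mu=0$. Its symmetry parameter is at most $9+2k\le\nu$. Put $\Lambda=4\log(\nu d)$.

By Lemma 5.5, $t_{\rm rel}\gtrsim\nu/h$ for every $h$. Above the respective thresholds of Lemma 5.6, $t_{\rm rel}\ge e^\Lambda\ge\nu d^3$. Combining the two ranges proves both bounds. ∎

**Proof of Theorem 4.2.** *(a)* By (A1), Lemma 5.3 applies with $\omega=2d$ for $\mathsf{SC}_{++}$ and $\omega=2\sqrt d$ for $\mathsf H_{++}$. For bounded continuous $u$, the function $a=\sqrt{2\Gamma_u}$ is continuous by dominated convergence. By (4), it satisfies the hypothesis of Lemma 5.1 with $\Delta=c\sqrt h$. The two parts of that lemma give $t_{\rm rel}\lesssim\nu/h$ and $t_{\rm rel}\lesssim1+1/(\mu h)$.

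*(b)* Put $n=\lfloor d/5\rfloor$ and $\Lambda=4\log(\nu\beta)$. Then $e^\Lambda\ge\kappa Q$, and the hypotheses force $d$ to be large. Take the product of the following factors.

1. The slow interval with $k=\lfloor\min\{\nu/4,1/\mu\}\rfloor\ge\kappa/8$.
2. The interval $[0,2]$ of Lemma 5.7, with $\theta=\beta/6$.
3. The $n$-cube with metric $G_0$ and potential $(1+\theta')\sum_ix_i+\mu\phi_n$, where $\theta'=\beta/(6\sqrt n)$.
4. The cube of Lemma 5.9(i), with $\theta^2=\min\{\lambda,\beta^2/36\}$.
5. For $\mathsf{SC}$ and $\mathsf{SC}_{++}$ only, the cube of Lemma 5.9(ii), with $\theta=\beta/6$.
6. For $\mathsf{SC}$ only, the ball of Lemma 5.6(i).
7. A cube in the remaining coordinates, with the log-barrier metric and $\mu$ times the log-barrier as potential.

Each factor has relative curvature in $[\mu,\lambda]$ and gradient bound at most $\beta/3$. The symmetry parameters sum to at most $\nu/2+O(d)\le\nu$. By (A4), the product lies in $\mathsf C$.

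Call $h$ *trapped* if some factor has a point with $\operatorname{acc}\le e^{-\Lambda}$. By Lemma 5.5, $t_{\rm rel}\gtrsim\kappa/h$ always, and $t_{\rm rel}\ge\kappa Q$ if $h$ is trapped. It remains to show that every $h\ge C\Lambda^4/Q$ is trapped.

Factor 2 traps all $h\ge C\Lambda^{1/3}\beta^{-4/3}$.

For factor 3, apply Lemma 5.8 with $f_0=\sum_ix_i+\mu\phi_n$. The function $U=(1+\mu\phi')/g$ satisfies $|U|\le2$. Under the density proportional to $e^{-s}(1-s^2)^\mu$, integration by parts gives $\mathbb EU=\mathbb E(1/g)'$. The function $(1/g)'$ is odd and is positive for $s<0$, so $\mathbb EU\ge c$ uniformly in $\mu\in[0,1]$. For $h\theta'\le c$, therefore,
$$\mathbb E_{\Pi_0}\operatorname{acc}\le(\mathbb Ee^{-h\theta'U})^n\le e^{-cnh\theta'}.$$
So factor 3 traps $C\Lambda/(\sqrt d\beta)\le h\le c\sqrt d/\beta$. Larger $h$ are trapped by factor 2, because $\Lambda\le\beta$ and $d$ is large. Hence every
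$$h\ge h_1:=C\min\{\Lambda/(\sqrt d\beta),\ \Lambda^{1/3}\beta^{-4/3}\}$$
is trapped.

For $h<h_1$ we have $hn\lesssim\Lambda$, $h\beta\le1$ and $h^3\beta^4\lesssim\Lambda$, so Lemma 5.9 applies. Factors 4, 5 and 6, when present, trap $h$ if, respectively,
$$hd\min\{\lambda,\beta^2\}\ge C\Lambda^2,\qquad h\min\{d\beta,\beta^2\}\ge C\Lambda^4,\qquad hd^3\ge C\Lambda^2.$$
Finally, $d\le\sqrt d\beta$ and $d\beta\le d^3+\min\{d\beta,\beta^2\}$. Every term of $Q$ is thus covered. ∎

**Proof of Theorem 4.3.** *(a)* Let $\beta=C_1(\omega+L)$ and define $S$ as in Lemma 5.3. Take the constant in $h$ to be a small multiple of $C_1^{-4/3}$. Then Lemma 5.3(ii) applies, and $1/h\lesssim\beta^2$ with a constant independent of $C_1$. Put
$$\Delta=c\sqrt h,\qquad\psi=\Delta/(8\sqrt\nu),\qquad s=\delta/(2M).$$
Since $\log(1/(\psi s))\le L+\log\beta+O(1)$, Lemma 5.4 gives $\Pi(S^c)\le\psi s$ when $C_1$ is large.

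Let $s<\Pi(F)\le1/2$, and set
$$F_1=\{x\in F\cap S:T_x(F^c)<\tfrac14\},\qquad F_2=\{x\in F^c\cap S:T_x(F)<\tfrac14\}.$$
By Lemma 5.3 these sets are $\Delta$-separated. Reversibility and (A2) give
$$\int_FT_x(F^c)\,\Pi(dx)\ge\tfrac18\Pi\big(S\setminus(F_1\cup F_2)\big)\ge\tfrac\psi8(\Pi(F)-s).$$
The $s$-conductance is thus $\gtrsim\psi$, and (A5) gives $\tau\lesssim(\nu/h)\log(M/\delta)$. The stated values of $\omega$ come from (A1).

*(b)* Put $\Lambda=4\log(\nu L)$, $Q=d+\sqrt dL+L^{4/3}$ and $n=\lfloor(d-1)/2\rfloor$. Let $r=C\sqrt{n\Lambda}\le n/4$ and $\theta=L/(12r)$. Take the product of three factors, each with its log-barrier:

- the slow interval with $k=\lfloor\nu/4\rfloor$ and $\mu=0$, that is, $[-1,1]$ with each inequality repeated $k$ times;
- the orthant $\mathbb R_+^{d-1-n}$, with potential $\sum_ix_i$;
- the set $\{y\in\mathbb R_+^n:\ t(y):=\sum_iy_i-n+2r\ge0\}$, with potential $(1+\theta)\sum_iy_i$.

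There are $2k+d\le\nu$ inequalities. For $h\le C\Lambda^{3/2}/Q$, the claim follows from Lemma 5.5 and (3).

For larger $h$, we find in one factor a set $F$ of measure at least $\frac12e^{-L/4}$ on which $\operatorname{acc}\le8e^{-\Lambda}$. Shrinking $F$, we may assume $\Pi(F)\le1/2$. Then $u=\mathbf 1_F-\Pi(F)$ has $\mathcal E(u)\le16e^{-\Lambda}\mathbb Eu^2$. So (3) gives $\tau\gtrsim e^\Lambda L\ge\nu QL$. There are three cases, according to the largest term of $Q$.

*The largest term is $d$.* Then $h\ge C\Lambda/d$. Run the chain on the orthant in stationarity. By reversibility, half of the accepted moves increase $f$. Given $x$, the proposed increment of $f$ is $N(-h|x|^2,2h|x|^2)$. Hence
$$\mathbb E\operatorname{acc}\le2\,\mathbb Ee^{-h|x|^2/4}\le2e^{-cd\min\{h,1\}}\le e^{-\Lambda}.$$
Markov's inequality gives $F$.

*The largest term is $L^{4/3}$.* Then $L\ge d^{3/2}\ge C\Lambda$. A coordinate of the orthant is itself a factor. Rescale it so that its potential is $Ls$, and apply Lemma 5.7. Both intervals in that lemma have measure at least $\frac12e^{-L/4}$.

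*The largest term is $\sqrt dL$.* Then $h\theta n\ge8\Lambda$. On the third factor, apply Lemma 5.8 with $f_0=\sum_iy_i$. The measure $\Pi_0$ is a product of standard exponentials conditioned on $t\ge0$. By Bernstein's inequality, $r\le t\le3r$ with $\Pi_0$-probability at least $1-e^{-\Lambda}$. On this event, $|y|^2\ge n/4$ and $t^2\ge n$. The Sherman–Morrison formula gives
$$\langle\mathbf 1,G(y)^{-1}\mathbf 1\rangle=\frac{t^2|y|^2}{t^2+|y|^2}\ge\frac n8.$$
Thus $\mathbb E_{\Pi_0}\operatorname{acc}\le2e^{-\Lambda}$. The set $F=\{t\le3r,\ \operatorname{acc}\le8e^{-\Lambda}\}$ therefore has $\Pi_0(F)\ge1/2$. On $F$ we have $d\Pi/d\Pi_0\ge e^{-\theta t}\ge e^{-L/4}$, as required.

*(c)* The upper bound is part (a) with $d=\nu=1$. For the lower bound, put $\Lambda=2\log L$. If $h\ge C\Lambda^{1/3}L^{-4/3}$, the second case above gives $\tau\gtrsim L^3$. Otherwise, apply (3) to $u(s)=e^{-s}-\frac12$. This function has variance $1/12$, and $\mathcal E(u)\le\frac12\mathbb E[h^2s^4+2hs^2]\lesssim h$. ∎

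### 5.3 Proving the key lemmas for the upper bounds

#### 5.3.1 Proof of Lemma 5.1

*(i)* For each $t$, the sets $\{u-a>t\}$ and $\{u+a<t\}$ are $\Delta$-separated. By (A2),
$$\Pi(|u-t|\le a)\ge\psi\min\{\Pi(u>t),\Pi(u\le t)\}.$$
Integrate against $2|t|\,dt$. The right side becomes $\psi\,\mathbb Eu^2$, and the left side is at most $4\,\mathbb E[a(|u|+a)]$.

*(ii)* The argument is modelled on the passage from pointwise gradients to upper gradients in metric Sobolev spaces [16]. See [17] for related work on transferring Poincaré inequalities to Markov chains.

Let $\eta=\Delta/4$. By (A1), points joined by a path of $G$-length at most $2\eta$ are within local distance $\Delta$. Take a path from $y$ to $x$ and mark nodes at arclengths $0,\eta,2\eta,\dots$.

For points within arclength $\eta$ of the $k$th node, the intervals $[u-a,u+a]$ intersect pairwise. They therefore share a point $c_k$. On the arc between nodes $k$ and $k+1$, we have $|c_{k+1}-c_k|\le2a$ pointwise. Summing over $k$ gives
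$$u(x)-a(x)\le u(y)+a(y)+\frac2\eta\int_{\rm path}a.$$

Let $\bar u(x)$ be the infimum of the right side over $y$ and over paths. Then $|\bar u-u|\le a$. Also, $\bar u$ is locally Lipschitz, with $|\nabla\bar u|_{x,*}\le2a/\eta$ almost everywhere. The Brascamp–Lieb inequality (A5) gives $\operatorname{Var}\bar u\le4\mu^{-1}\eta^{-2}\mathbb Ea^2$, and the claim follows. ∎

#### 5.3.2 Proof of Lemma 5.2

Put $\varepsilon=1/(100d^2)$ and normalise at $x$. The drift has local norm at most $3d$ everywhere. So on $\{|\gamma|\le6\sqrt d\}$, the quantities $|w|$, $|z-x|$ and $\|A\|_{\rm op}$ are all $O(\sqrt{hd})$.

**Step 1: expanding the ratio.** On this event, the last term of (1) is $O(hd^2)$. The other terms involving $f$ contribute
$$f(x)-f(z)+\tfrac12\langle w,G(z)\nabla f(x)+\nabla f(z)\rangle=O((\lambda+\beta)hd)=O(hd^2).$$
Also, $\log\det G(z)=\operatorname{tr}A+O(hd^2)$ and $\langle w,Ab(x)\rangle=O(hd^2)$. With $W=\frac12(\operatorname{tr}A-\gamma^\top A\gamma)$, we obtain
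$$\log R=W-\tfrac12\langle w,b(x)\rangle-\tfrac12\langle w,G(z)b(z)\rangle+O(hd^2).\tag{5}$$

**Step 2: the ratio is nearly a Gaussian divergence.** Let $\chi$ be a smooth cutoff equal to $1$ for $|\gamma|\le5\sqrt d$ and to $0$ for $|\gamma|\ge6\sqrt d$, with $|\nabla\chi|\lesssim d^{-1/2}$. Define
$$\Psi(\gamma)=\chi(\gamma)\big(A\gamma+\sqrt{2h}\,b(x)\big),\qquad Y=\tfrac12\big(\operatorname{div}\Psi-\langle\gamma,\Psi\rangle\big).$$
By (A3), $\mathbb EY=0$. We have
$$\operatorname{div}_\gamma(A\gamma)=\operatorname{tr}A+\langle w,\nabla\cdot G(z)\rangle,\qquad|\nabla\cdot G(z)|\lesssim d.$$
Hence $|Y|\le C\sqrt{hd^3}\le\sqrt d$ for small $c$.

By identity (7) in the Addendum, $|\nabla\cdot G(z)+G(z)b(z)|\lesssim d\|A\|_{\rm op}$. Comparing with (5) shows that $|\log R-Y|\le1$ when $|\gamma|\le5\sqrt d$. That event fails with probability at most $e^{-8d}\le\varepsilon/3$.

A mean-zero variable bounded by $\sqrt d$ is at least $-1$ with probability at least $1/(1+\sqrt d)$. For every $x$, therefore,
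$$P_x(\log R\ge-2)\ge\frac1{2\sqrt d}-\varepsilon.\tag{6}$$

**Step 3: regular pairs.** Define the affine-invariant quantities
$$X(x,z)=\tfrac12\langle x-z,G(z)b(z)\rangle,\qquad Z(x,z)=\log R(x,z)-X(x,z)+X(z,x).$$
Then $Z(z,x)=-Z(x,z)$. On $\{|\gamma|\le5\sqrt d\}$, equation (5) gives
$$X(z,x)=\tfrac12\langle w,b(x)\rangle+O(hd^2),\qquad Z(x,z)=W+O(hd^2).$$
On this ball, $|\nabla_\gamma W|\lesssim\sqrt h(d+|\gamma|^2)+\|A\|_{\rm op}|\gamma|\lesssim\sqrt h\,d$. Extend $W$ to $\mathbb R^d$ by composing it with the projection onto the ball. Let $j(x)$ be the Gaussian mean of this extension.

Call $(x,z)$ *regular* if $z\in\operatorname{int}K$, $|X(z,x)|\le1$ and $|Z(x,z)-j(x)|\le1$. Since $hd^2=c/\ell$, Gaussian concentration gives
$$P_x\{z:(x,z)\text{ is not regular}\}\le\varepsilon\qquad\text{for every }x.$$
If both $(x,z)$ and $(z,x)$ are regular, then
$$|\log R(x,z)-j(x)|\le3,\qquad|j(x)+j(z)|\le2.$$

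**Step 4: the exceptional set.** Let $\eta=1/(40\sqrt d)$, and define
$$B_1=\big\{x:T_x^\circ\{z:(z,x)\text{ is not regular}\}\ge\eta\big\},\qquad B_2=\{x:T_x^\circ(B_1)\ge\eta\}.$$
Set $B=B_1\cup B_2$. By (6), $T_x^\circ(\log R\ge-2)>2\eta+\varepsilon$.

If $x\notin B_1$, some $z$ has $\log R\ge-2$ with both pairs regular. Hence $j(x)\ge-5$. If $x\notin B$, this $z$ can be chosen outside $B_1$. Hence $j(x)\le2-j(z)\le7$.

Now fix $x\notin B$. A proposal with $\log R>10$ is always accepted, and it is irregular in at least one direction. So $P_x(\log R>10)\le\varepsilon+\eta$, and $\mathbb P(Y>11)\le d^{-1/2}$. It follows that $\mathbb EY_-=\mathbb EY_+\le12$. Markov's inequality gives
$$P_x(\log R\ge-25)\ge\tfrac12-\varepsilon\qquad\text{for }x\notin B.$$

**Step 5: proof of (ii).** The measure $\Pi(dx)T_x^\circ(dz)$ is symmetric. Integrate the inequality $u(x)^2\le2u(z)^2+2(u(x)-u(z))^2$ against it, first over the pairs with $(z,x)$ irregular and then over those with $z\in B_1$. This gives
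$$\eta\,\mathbb E[u^2\mathbf 1_{B_1}]\le2\varepsilon\,\mathbb Eu^2+4\mathcal E(u),\qquad\eta\,\mathbb E[u^2\mathbf 1_{B_2}]\le2\,\mathbb E[u^2\mathbf 1_{B_1}]+4\mathcal E(u).$$
Together these prove (ii).

**Step 6: proof of (i).** Let $\xi=x'-x$ with $|\xi|\le2\Delta$, and let $\zeta=\xi+h(m(x')-m(x))$. Then $|\xi|^2/h$, $|\zeta|^2/h$ and $d\Delta$ are all $O(c/\ell)$. On $\{|\gamma|\le5\sqrt d\}$, expanding the Gaussian densities gives
$$\log\frac{p_{x'}(z)}{p_x(z)}=\frac{\langle\zeta,w\rangle}{2h}+O\Big(d\Delta+\frac{|\zeta|^2}h\Big),\qquad\log\frac{p_z(x')}{p_z(x)}=\frac{\langle\xi,w\rangle}{2h}+O\Big(d\Delta+\frac{|\xi|^2}h\Big).$$
Also, $|f(x')-f(x)|\lesssim d\Delta$. The two linear terms are centred Gaussians of variance $O(c/\ell)$.

Outside an event of $P_x$-probability $\varepsilon$, the density of $T_{x'}^\circ$ is therefore at least a constant times that of $T_x^\circ$. Thus
$$\operatorname{ov}(x,x')\gtrsim P_x(\log R\ge-25)-\varepsilon.$$
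Now apply (6) and Step 4. ∎

#### 5.3.3 Proof of Lemma 5.3

Call a quantity *negligible* if it tends to zero in probability as $c\to0$, uniformly over instances and over $x\in S$. In both cases, the following are negligible:
$$hd,\qquad h\beta,\qquad h\sqrt d\,\beta,\qquad h^3\beta^4,\qquad hd\min\{\lambda,\beta^2\}.$$
We first show that the negative part of $\log R$ is negligible.

Normalise at $x$. Put $y=x-hv$ and $p=\nabla f(z)-\nabla f(x)$. Since $|z-x|$ is negligible, we may assume it is at most $1/2$. Then (2) gives
$$\log R\ge\big(D-\tfrac12|w||p|-2h|p|^2\big)-2h|Av|^2+\big(J+\tfrac12\langle w,Av\rangle\big).$$
The middle term is $O(h\beta^2(h^2\beta^2+|w|^2))$, which is negligible.

**The first bracket.** It vanishes if $\lambda=0$. If $\lambda>\beta^2$, then $D\ge0$ and $|p|\le3\beta$, which suffices.

If $0<\lambda\le\beta^2$, then $|p|\le2\lambda$. The convex function $f-\langle\nabla f(z),\cdot\rangle$ is minimised at $z$, and its Hessian is at most $4\lambda I$ within distance $1/2$ of $x$. Evaluating it at $x+p/(4\lambda)$ shows that $D\ge|p|^2/(8\lambda)$. Once $h\lambda\le1/32$, the bracket is therefore at least $-\lambda|w|^2$, which is negligible.

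**The last bracket.** Split
$$\langle w,Av\rangle=\langle w,(G(y)-I)v\rangle+H,\qquad H=\langle w,(G(z)-G(y))v\rangle.$$
The first term is a centred Gaussian of variance $O(h^3\beta^4)$.

In case (i), $|H|\lesssim\beta|w|^2$ and $|J|\lesssim(d+|\gamma|^2)(h\beta+|w|)$. Both are negligible.

In case (ii), the negative part of $\log\det G(z)$ is negligible by (A1). It remains to treat $\frac12\langle w,Av\rangle-\frac12\gamma^\top A\gamma$.

Suppose first that $\beta\le\omega$, so that $h\beta^2$ is negligible. The expression equals
$$-\frac{(z-x)^\top A(z-x)}{4h}+\frac h4v^\top Av.$$
The law of $z$ is within $O(\sqrt h\beta)$ of $N(x,2hI)$ in total variation. Average self-concordance at $x$ completes this subcase.

Suppose next that $\beta>\omega$, so that $h\omega\beta$ is negligible. Strong self-concordance gives $\|G(y)-I\|_{\rm F}\lesssim h\beta$. Hence
$$\mathbb E|\gamma^\top(G(y)-I)\gamma|\lesssim\sqrt d\,h\beta,$$
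and the law of $z$ is within $O(h\beta)$ of $N(y,2hG(y)^{-1})$. By average self-concordance at $y$, the positive part of $\gamma^\top A\gamma$ is negligible.

To bound $H$, apply (A3) to $\Psi(\gamma)=\chi(w)(G(y+w)-G(y))v$. Here $\chi$ is a cutoff equal to $1$ for $|w|\le\frac18$ and to $0$ for $|w|\ge\frac14$. We have $|\Psi|\lesssim\beta|w|$ and $\|\nabla\Psi\|_{\rm op}\lesssim\sqrt h\beta$. So on $\{|w|<\frac18\}$,
$$H=2h\langle\nabla\cdot G(z),v\rangle+\text{a term of }L^2\text{ norm }O(h\sqrt d\,\beta).$$
By (7) and Cauchy–Schwarz,
$$|\langle\nabla\cdot G(z),v\rangle|\lesssim\omega\beta+\sqrt d\,\beta\,\|I-G(z)^{-1}\|_{\rm F}\lesssim\omega\beta.$$
So $H$ is negligible. We conclude that $d_{\rm TV}(T_x,P_x)=1-\operatorname{acc}(x)$ is negligible on $S$.

**Comparing two proposals.** For $x,x'\in S$ with $|x'-x|\le c\sqrt h$, the drifts differ by
$$O\big(\min\{\beta,(\beta+\lambda)|x'-x|\}\big).$$
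Since $h\beta$ and $h\min\{\lambda,\beta^2\}$ are negligible, the means differ by a negligible multiple of $\sqrt h$. The covariances contribute $O(d|x'-x|^2)$ to the Kullback–Leibler divergence. Pinsker's inequality and the triangle inequality complete the proof. ∎

#### 5.3.4 Proof of Lemma 5.4

Assume $\sigma\ne0$. Put $N(x)=|\sigma|_{x,*}$ and $V=-G^{-1}\sigma/N$. The field $V$ has unit local norm. Since unit ellipsoids lie in $K$, its flow exists for all time by (A1).

Self-concordance gives $|\mathrm DN[V]|\le N$, and hence $|\operatorname{div}V|\le\omega+1$. Along the flow, $f$ decreases at rate $N$. In unit time it therefore decreases by at least $(1-e^{-1})N(x)\ge N(x)/2$.

The time-one map is injective and has Jacobian at least $e^{-\omega-1}$. So the image of $\{N>\beta\}$ has measure at least $e^{\beta/2-\omega-1}\Pi(N>\beta)$. This measure is at most $1$. ∎

### 5.4 Proving the key lemmas for the lower bounds

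#### 5.4.1 Proof of Lemma 5.5

*(i)* In a product, the forward density $\pi(x)p_x(z)$ factorises as $F_1F_2$ and the backward density as $F_1'F_2'$. Both $F_2$ and $F_2'$ have integral at most $1$. Integrating $\min\{F_1F_2,F_1'F_2'\}$ over the second factor therefore gives at most $\min\{F_1,F_1'\}$.

*(ii)* We have $\mathcal E(\mathbf 1_F)\le\int_F\operatorname{acc}\,d\Pi$. The function $\operatorname{acc}$ is continuous by dominated convergence. Let $F$ shrink to $x$.

*(iii)* The density is proportional to $(1-s^2)^{\mu k}$, which has variance $1/(3+2\mu k)$. For both algorithms, the proposed increment has mean $O(h/k)$ and variance at most $h/k$. Hence $\mathcal E(u)\lesssim\min\{1,h/k+h^2/k^2\}\lesssim h/k$. ∎

#### 5.4.2 Proof of Lemma 5.6

Put $\epsilon=1/n$. The function $\Phi$ is the restriction of $-\log(1-|X|)-|X|$, with $X\in\mathbb R^{n+1}$, to the hyperplane $X_{n+1}=\epsilon$.

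At radius $\rho$, consider a direction with radial component $(1-\rho)s$ and tangential length $\sqrt{1-\rho}\,t$. The first three derivatives in this direction are
$$\rho s,\qquad s^2+t^2,\qquad2s^3+3st^2.$$
Since $|2s^3+3st^2|\le2(s^2+t^2)^{3/2}$, the function $\Phi$ is a self-concordant barrier with parameter $1$. Symmetry follows from (A4).

We have $\nabla\Phi=x/(1-\rho)$. The tangential eigenvalues of $G$ equal $1/(1-\rho)$, and the radial one is $(1-\epsilon^2/\rho)/(1-\rho)^2$. Both drifts vanish at $0$, so the proposal is $z=\sqrt{2h(1-\epsilon)}\,\gamma$.

For feasible $z$, define $a\ge0$ by $1+a=(1-\epsilon)/(1-\rho(z))$. The eigenvalues of $G(z)G(0)^{-1}$ are $1+a$, with multiplicity $n-1$, and a radial eigenvalue between $(1+a)^2$ and $(1+a)^2/(1-\epsilon)$. The step is radial at $z$, so
$$J\le1+\tfrac{n+1}2a-|\gamma|^2\big(a+\tfrac12a^2\big).$$
With probability at least $1-e^{-4\Lambda}$, we have $|\gamma|^2\ge n-4\sqrt{n\Lambda}\ge3n/4$. On this event,
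$$a\ge|z|-\epsilon\ge\sqrt{hn}-1/n.$$

*(i)* Since $G\succeq G(0)$, we have $\Phi(z)-\Phi(0)\ge|z|^2/(2(1-\epsilon))$. Thus
$$D+\tfrac12\langle w,q\rangle=f(0)-f(z)+\tfrac12\langle z,\nabla f(z)\rangle\le\frac{\mu|z|^2a}{2(1-\epsilon)}\le a.$$
For $n\ge12$, equation (2) gives $\log R\le1-na/8\le2-\sqrt{hn^3}/8$. This proves (i).

*(ii)* We have $Gb=-\nabla\log\det G$ and $\log\det G=-(n+1)\log(1-\rho)+\log(1-\epsilon^2/\rho)$. Hence
$$-\langle z,G(z)b(z)\rangle\le\frac{(n+1)\rho}{1-\rho}+\frac{\epsilon^2}{\rho-\epsilon^2}\le(n+3)a+3.$$
By (1),
$$\log R\le3+(n+2-|\gamma|^2)a-\tfrac12|\gamma|^2a^2\le C\Lambda-\tfrac14na^2.$$
This proves (ii). ∎

#### 5.4.3 Proof of Lemma 5.7

On $(0,\frac12]$ we have $s^{-2}\le G(s)\le2s^{-2}$, $-G'(s)\asymp s^{-3}$ and $-1/s\le\varphi'(s)\le0$. For $x$ in either interval, put $t=\theta x\ge2$. Then
$$tx/4\le v\le tx,\qquad|w|\le\sqrt{2h}\,x|\gamma|.$$

If $h\theta\ge32$, take $x\in[\frac14,\frac12]$, so that $ht\ge8$. A feasible proposal needs $w\ge htx/8$. This has probability at most $e^{-ht^2/256}\le e^{-\theta/128}\le e^{-\Lambda}$.

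Otherwise take $x\in[\frac1{256},\frac1{128}]$, so that $ht\le\frac14$. Put $N=h^3t^4\ge C\Lambda$. For a small constant $\eta$, consider the event $|\gamma|\le\eta\sqrt N$. On it,
$$|w|\le\sqrt2\,\eta h^2t^2x,\qquad htx/8\le x-z\le2htx\le x/2.$$
Hence $(G(z)-G(x))v\asymp ht^2/x$ and $0\le f'(x)-f'(z)\lesssim ht/x$. So $q\asymp ht^2/x$.

In (2), we now have $D\le C$, $J\le C$, $|wq|\le C\eta N$ and $hq^2/G(z)\ge cN$. For small $\eta$ this gives $\log R\le C-cN$. Therefore $\operatorname{acc}(x)\le2e^{-\eta^2N/2}+e^{C-cN}\le e^{-\Lambda}$. ∎

#### 5.4.4 Proof of Lemma 5.8

We have $\operatorname{acc}(x)\le\int_K\pi(z)p_z(x)/\pi(x)\,dz$ and
$$\pi_0(x)\frac{\pi(z)}{\pi(x)}=\pi_0(z)e^{\langle\vartheta,x-z\rangle}.$$
Extend the integral in $x$ to all of $\mathbb R^d$. The Gaussian moment generating function gives
$$\int e^{\langle\vartheta,x-z\rangle}p_z(x)\,dx=\exp\big(-h\langle\vartheta,G(z)^{-1}(\nabla f(z)-\vartheta)\rangle\big).$$
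Integrate against $\pi_0(z)$. ∎

#### 5.4.5 Proof of Lemma 5.9

Let $\bar x$ be the projection of $x$ orthogonal to $e_1$, and let $\eta=1/\log n$. The metric in (ii) is
$$G=4G_0+E,\qquad E=e_1V^\top+Ve_1^\top,\qquad V(x)=-\frac{\eta\,\bar x}{\sqrt{1+n|\bar x|^2}}.$$

**Properties of the metric.** We have
$$|V|\le\eta/\sqrt n,\qquad\|\mathrm DV\|\le\eta,\qquad\|\mathrm D^2V\|\lesssim\eta\sqrt n.$$
Since $G_0\succeq2I$, it follows that $3G_0\preceq G\preceq5G_0$. This gives $10n$-symmetry. The normalised derivative of $G$ has Frobenius norm at most $(8+\frac12)3^{-3/2}|u|_x\le2|u|_x$, so $G$ is strongly self-concordant.

The matrix $G^{-1}$ differs from the diagonal matrix $(4G_0)^{-1}$ by at most $\eta/\sqrt n$ in operator norm. Also, $\mathrm D^2G_0[u,u]\succeq0$ and $\mathrm D^2V[u,u]\perp e_1$. For large $n$, therefore,
$$\operatorname{tr}(G^{-1}\mathrm D^2G[u,u])\ge2e_1^\top G^{-1}\mathrm D^2V[u,u]\ge-C\eta^2|u|^2\ge-|u|_x^2.$$

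For average self-concordance, let $w\sim N(0,2h'G(x)^{-1})$ with $h'\le r^2/(2n)$ and $r<1/2$. The perturbation $E$ has rank at most two and relative norm at most $1/8$. So the density of $w$ with respect to $N(0,2h'(4G_0(x))^{-1})$ has bounded second moment. By Cauchy–Schwarz, average self-concordance of the log-barrier metric $4G_0$ controls feasibility and the contribution of $4G_0$, with universal radii.

The contribution of $E$ is at most $4\eta|w_1||w|\min\{|w|,n^{-1/2}\}$ in absolute value. Its expectation is at most
$$Ch'\,\frac{\min\{1,r\sqrt n\}}{\log n}\le\frac{Ch'}{\log(1/r)},$$
uniformly in $n$. Markov's inequality now gives universal radii for $G$.

**Rejection at the origin.** The noise $w$ is $N(0,hI)$ in (i) and $N(0,hI/4)$ in (ii). With probability at least $1-\frac12e^{-\Lambda}$,
$$\|w\|_\infty\le2\sqrt{h\Lambda},\qquad|\bar w|^2\asymp|w|^2\asymp hn.$$
On this event, $\|z\|_\infty\le\frac12$ and $|z|^2+|w|^2\lesssim\Lambda$. Moreover, $0\le g(z_i)-2\lesssim z_i^2$. So the barrier part of the potential contributes $O(\Lambda)$ to $D+\frac12\langle w,q\rangle$.

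Since $\log\det(I+X)\le\operatorname{tr}X$ and $\operatorname{tr}E=0$, in both parts we have
$$J\le C|z|^2+\frac{|w_1||w||V(z)|}{2h}\lesssim\Lambda.$$

In (i), put $H=\sqrt{1+\theta^2|z|^2}$. The remaining contribution to $D+\frac12\langle w,q\rangle$ is
$$1-H+\frac{\theta^2|z|^2}{2H}\le1-\frac H2\le1-c\theta\sqrt{hn}.$$
By (2), $\log R\le-2\Lambda$ when $hn\theta^2\ge C\Lambda^2$.

In (ii), $v=\theta e_1/8$ and $\bar z=\bar w$. The remaining contribution is
$$\tfrac12\langle w,(G(z)-G(0))v\rangle=\tfrac\theta4(g(z_1)-2)w_1+\tfrac\theta{16}\langle\bar w,V(z)\rangle.$$
The first term is at most
$$C\theta\sqrt{h\Lambda}\,(h^2\theta^2+h\Lambda)=C\sqrt{\Lambda h^3\theta^4}\,(h\theta+\Lambda/\theta)\lesssim\Lambda.$$
The second is at most $-c\eta\theta\min\{hn,\sqrt h\}$. Since $\eta\ge1/\Lambda$, the hypothesis $h\min\{n\theta,\theta^2\}\ge C\Lambda^4$ again gives $\log R\le-2\Lambda$.

In both parts, $\operatorname{acc}(0)\le\frac12e^{-\Lambda}+e^{-2\Lambda}\le e^{-\Lambda}$. ∎

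## 6 Conclusion

In the ranges covered by our theorems, the cubic dependence on $d$ in the relaxation time of MAPLA is necessary under self-concordance alone. Restoring the correction term lowers it to a quadratic dependence, which is nearly optimal for ManifoldMALA. The gradient bound is also necessary, with exponent $4/3$.

Several questions remain. The lower bounds in Theorem 4.2 assume $\mu\le1$. For large $\mu$, the term $D$ in (2) competes with the obstructions caused by the gradient, so the rates may differ. We have not determined how ManifoldMALA depends on $\mu$, or on $\lambda$ and $\beta$ once they exceed $d$. Finally, our bounds count iterations. It would be useful to know whether a cheap randomised estimate of $\nabla\cdot G^{-1}$ retains the factor $d$.

## References

1. V. Srinivasan, A. Wibisono and A. Wilson. High-accuracy sampling from constrained spaces with the Metropolis-adjusted Preconditioned Langevin Algorithm. ALT 2025; arXiv:2412.18701.
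2. R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.*, 2012.
3. H. Narayanan and A. Rakhlin. Efficient sampling from time-varying log-concave distributions. *JMLR*, 2017.
4. V. Srinivasan, A. Wibisono and A. Wilson. Fast sampling from constrained spaces using the Metropolis-adjusted Mirror Langevin algorithm. COLT 2024.
5. Y. Kook and S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. COLT 2024.
6. A. Laddha, Y. T. Lee and S. Vempala. Strong self-concordance and sampling. STOC 2020.
7. Y. Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943.
8. Y. Chen and Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.
9. Y. Lu. Quadratic mixing for the Lee–Sidford Dikin walk. arXiv:2610.22374.
10. M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. *JRSS B*, 2011.
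11. T. Xifara, C. Sherlock, S. Livingstone, S. Byrne and M. Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. *Statist. Probab. Lett.*, 2014.
12. J. Chok and D. Petzinna. Constrained Dikin–Langevin diffusion for polyhedra. arXiv:2510.04582.
13. S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. COLT 2021.
14. Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. NeurIPS 2021.
15. K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR*, 2022.
16. N. Shanmugalingam. Newtonian spaces: an extension of Sobolev spaces to metric measure spaces. *Rev. Mat. Iberoam.*, 2000.
17. *A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* arXiv:2612.42881.
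18. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
19. S. Sachdeva and N. Vishnoi. The mixing time of the Dikin walk in a polytope: a simple proof. *Oper. Res. Lett.*, 2016.
20. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
21. H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
22. L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

## A Addendum: standard facts

**(A1) Self-concordant metrics** [1, 5, 6]. Normalise at $x$. For $r=|z-x|<1$,
$$(1-r)^2I\preceq G(z)\preceq(1-r)^{-2}I.$$
On $\{|z-x|\le\frac12\}$, the metric is therefore $O(1)$-Lipschitz in operator norm. Under strong self-concordance it is $O(1)$-Lipschitz in Frobenius norm, and $|\nabla\log\det G(x)|\le2\sqrt d$. If it is also lower trace self-concordant, then on the same ball
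$$\log\det G(z)\ge\langle\nabla\log\det G(x),z-x\rangle-C(\alpha+4)|z-x|^2.$$

Differentiating $G^{-1}$ gives $Gb=-\sum_i\mathrm DG[e_i]G^{-1}e_i$. Hence $|b(x)|_x\le2d$, and
$$\nabla\cdot G+Gb=\sum_i\mathrm DG[e_i](I-G^{-1})e_i.\tag{7}$$
If $G$ is a Hessian, then $Gb=-\nabla\log\det G$. A strongly self-concordant Hessian thus has $|b(x)|_x\le2\sqrt d$.

**(A2) Isoperimetry** ([1, Lemma 6.5], based on [6, 18]). Call $F_1$ and $F_2$ *$\Delta$-separated* if $|x'-x|_x\ge\Delta$ for all $x\in F_1$ and $x'\in F_2$. Let $F_3=K\setminus(F_1\cup F_2)$. For log-concave $\Pi$ and $\nu$-symmetric $G$,
$$\Pi(F_3)\ge\frac\Delta{\sqrt\nu}\,\Pi(F_1)\Pi(F_2).$$
If also $F_1\subseteq F$, $F_2\subseteq F^c$ and $\Delta\le\frac12$, then
$$\Pi(F_3)\ge\frac\Delta{8\sqrt\nu}\min\{\Pi(F),\Pi(F^c)\}.$$
Indeed, either $\Pi(F_3)$ is at least half of this minimum, or $\Pi(F_1)\Pi(F_2)\ge\Pi(F)\Pi(F^c)/4$.

**(A3) Gaussian facts.** Let $\gamma\sim N(0,I_d)$. For a compactly supported $C^1$ field $\Psi$, the variable $\langle\gamma,\Psi\rangle-\operatorname{div}\Psi$ has mean zero and variance at most $\mathbb E|\Psi|^2+\mathbb E\|\nabla\Psi\|_{\rm F}^2$. An $l$-Lipschitz function of $\gamma$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2l^2)}$. Also, $\mathbb P(|\gamma|^2\le d-2\sqrt{dt})\le e^{-t}$.

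**(A4) Barriers.** The log-barrier metric of $m$ linear inequalities is $m$-symmetric and self-concordant$_{++}$, with $\alpha=0$ and universal radii [5, 6, 19]. For a self-concordant barrier $F$ with parameter $p$, any $y\in K$ with $\langle\nabla F(x),y-x\rangle\ge0$ satisfies $|y-x|_x\le p+2\sqrt p$ [20, Theorem 4.2.5]. Applying this to $y$ or to $2x-y$ shows that $\nabla^2F$ is $(p+2\sqrt p)^2$-symmetric.

**(A5) Variance and conductance.** For $\nabla^2f\succ0$ on a convex domain and bounded locally Lipschitz $u$, the Brascamp–Lieb inequality [21] states that
$$\operatorname{Var}_\Pi u\le\mathbb E_\Pi\langle\nabla u,(\nabla^2f)^{-1}\nabla u\rangle.$$
A lazy reversible chain has $s$-conductance at least $\Phi_s$ if the flow out of each $F$ with $s<\Pi(F)\le\frac12$ is at least $\Phi_s(\Pi(F)-s)$. From an $M$-warm start, its total variation error after $k$ steps is then at most $Ms+M(1-\Phi_s^2/2)^k$ [22].
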